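\documentclass[reqno, 11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{theoremInf}[theorem]{Theorem (informal version)}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark1}[theorem]{Remark}
\newenvironment{remark}{\begin{remark1} \rm}{\end{remark1}}

\DeclareMathOperator\rect{rect}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\ind{ind}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}

\title{Curvature replaces depth: optimal approximation on manifolds with two hidden layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uniform approximation of $C^s$ functions on a compact $d$-dimensional manifold $\Gamma\subset\R^m$ by networks of Rectified Linear Units (ReLU). On a flat domain, $L$ hidden layers of $N$ units cannot converge faster than $N^{-2L}$, so the depth has to grow with $s$. We show that curvature removes this obstruction. If the derivatives of the embedding of orders $1,\dots,p$ are linearly independent, which is generic when $m$ is large, then for all $s\le p+1$ two hidden layers attain the error $O(N^{-2s/d})$. For $d\ge3$ they attain $O((N^2\log N)^{-s/d})$, which no fixed depth can improve. The case $s\le 2$ holds on every smooth compact manifold. For larger $s$, we determine the depth needed for the optimal exponent up to an absolute additive constant, provided that independence fails at order $p+1$ on an open set.
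\end{abstract}

\section{Introduction}\label{sec:intro}
Neural networks are routinely applied to inputs with thousands of coordinates, and a common explanation of their success is that such inputs lie near a manifold of much smaller dimension. A basic task for the theory is to say how wide and how deep a network must be in order to approximate a function on this manifold.

An early answer is due to Shaham, Cloninger and Coifman \cite{SCC}. Their network has a linear layer, two layers of rectifier units and a linear output. With $O(N)$ units it approximates a $C^2$ function on a $d$-dimensional manifold with error $O(N^{-2/d})$. Later constructions reach faster rates by adding layers, and they add more layers for smoother functions. On flat domains this is unavoidable. In these constructions the curvature of the manifold enters only as a cost.

\subsection{The contribution of this work}
We keep the two rectifier layers of \cite{SCC} and use the curvature as a resource. Call $\Gamma$ \emph{$p$-free} if, at every point, the partial derivatives of orders $1,\dots,p$ of a local parametrization are linearly independent. Every manifold is $1$-free, and a generic one is $p$-free once $m\ge\binom{d+p}{d}+d-1$. Our main result, Theorem \ref{thm:main}, reads roughly as follows.

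\begin{theoremInf}
Let $\Gamma\subset\R^m$ be a compact $p$-free manifold of dimension $d\ge3$, and let $f\in C^s(\Gamma)$ with $s\le p+1$. Then a network with two hidden layers of $N$ rectifier units computes a function $f_N$ with
\begin{equation}
\|f-f_N\|_\infty=O\left((N^2\log N)^{-s/d}\right).
\end{equation}
On the unit ball of $C^s(\Gamma)$, no fixed number of hidden layers gives a better order.
\end{theoremInf}

For $d=1,2$ we obtain $O(N^{-2s/d})$. This is the exact order for two hidden layers when $d=1$, and it is within a logarithmic factor of the lower bound when $d=2$. There are three main consequences and complements:
\begin{itemize}
\item For $f\in C^2$ on any smooth compact manifold, the rate $N^{-2/d}$ of \cite{SCC} improves to $N^{-4/d}$, and to $(N^2\log N)^{-2/d}$ if $d\ge3$, with no additional layer.
\item For every $s$, two hidden layers attain the optimal exponent on a generic manifold of sufficiently high codimension. In particular, they break the barrier $N^{-4}$ which holds on flat domains. For fixed $d$, the ambient dimension needed for this is of order $s^d$.
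\item If $\Gamma$ is $p$-free but fails to be $(p+1)$-free on an open set, the least number of hidden layers giving the rate $N^{-2s/d}$ is $\frac{2s}{d(p+1)}$, up to an absolute additive constant.
\end{itemize}

The reason is simple. A ReLU network is piecewise affine in the ambient coordinates, and on a $p$-free manifold an affine function can imitate any polynomial of degree $p$ near a given point. The work lies in storing $N^2$ unrelated affine functions in two layers of $N$ units, and in passing from one to the next without losing uniform accuracy.

\subsection{The structure of this manuscript}
Section \ref{sec:related} places the result among earlier ones, and Section \ref{sec:prelim} states the known facts that we use. Section \ref{sec:construction} builds the network. Section \ref{sec:counting} counts its units, and gives the lower bounds and the result on depth. Section \ref{sec:conclusions} lists what remains open. Four proofs are deferred to the appendices.

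\subsection{Notation}
Throughout, $\Gamma\subset\R^m$ is a compact $C^\infty$ submanifold without boundary, of dimension $d\ge1$. We write $\rect(u)=\max\{0,u\}$ and $[n]=\{0,\dots,n-1\}$.

For $s>0$ let $s_0=\lceil s\rceil-1$. The $C^s$ norm on a cube, or on $\R^d$, is the maximum of the uniform norms of the derivatives of order at most $s_0$ and of the $(s-s_0)$-H\"older constants of the derivatives of order $s_0$. On $\Gamma$ we take the maximum of these norms over a fixed finite cover by closed coordinate cubes. Different covers give equivalent norms.

Let $\mathcal N_L(N)$ be the set of functions computed by networks with $L$ hidden layers, each of at most $N$ rectifier units, and an affine output. Weights are unrestricted. For $N\ge2$ put
\begin{equation}
E_L(N,s)=\sup_{\|f\|_{C^s(\Gamma)}\le1}\ \inf_{g\in\mathcal N_L(N)}\ \max_{x\in\Gamma}|f(x)-g(x)|.
\end{equation}
The \emph{span} of a layer consists of the linear combinations of its units and the constant $1$. Constants $c$ depend only on $d$ and $s$. Constants $C$ may also depend on $\Gamma$, its atlas, $p$ and $L$. Both may change from line to line, and $\asymp$ means equality up to such factors.

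\section{Related work}\label{sec:related}
Networks whose size is governed by the dimension of a manifold were constructed in \cite{SCC} and by Chui and Mhaskar \cite{CM}. Chen et al.\ \cite{CJLZ} and Schmidt-Hieber \cite{SH} treated all $s$, reaching error $\epsilon$ with about $\epsilon^{-d/s}$ weights and depth logarithmic in $1/\epsilon$. Nakada and Imaizumi \cite{NI} made the depth independent of $\epsilon$ and allowed sets of low Minkowski dimension.

The closest result is that of Nagler and Langer \cite{NL}. At fixed depth it gives the error $O(N^{-2s/d})$ on sets of Minkowski dimension $d$, with a number of layers that depends on $s$ and $m$. Their sets are more general than ours and their weights are polynomially bounded. They also show that, with such weights, no logarithm can be gained uniformly over all these sets. Our logarithmic gain concerns a fixed smooth manifold. On the cube, the exponent $2s/d$ was obtained for smooth functions by Lu et al.\ \cite{LSYZ}. The order $(N^2\log N)^{-s/d}$ was obtained there by Shen, Yang and Zhang \cite{SYZ22} for $s\le1$ and by Nagler \cite{Nag} for all $s$, with deeper networks. These works also quantify the effect of a depth tending to infinity, which we do not consider.

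For very small depth, Shen, Yang and Zhang \cite{SYZ19} reached the exponent $2s/d$ in $L_1$ for $s\le1$, with two hidden layers on an interval and three on a cube. For one hidden layer the exponent is at most $s/d$; see \cite{MSX} and its references.

Yarotsky \cite{Yar}, Safran and Shamir \cite{SS} and Petersen and Voigtlaender \cite{PV} showed that on a cube a fixed depth limits the rate, even for quadratic functions. The argument counts linear pieces along a line, as in Telgarsky \cite{Tel}. Consequently, a theorem that covers all manifolds must let the depth grow with $s$. We know of no earlier work that uses the geometry of the embedding to avoid this.

Several of our tools have predecessors. The atlas, and the units that cut off distant parts of $\Gamma$, are adapted from \cite{SCC}. Huang \cite{Hua} and Yun, Sra and Jadbabaie \cite{YSJ} showed that two hidden layers of $N$ units can memorize about $N^2$ \emph{points}. We need the analogue for \emph{boxes}, which a single projection cannot separate, and we use algebra of the kind found in discrete tomography \cite{Katz}. Saving a logarithm by reusing a small table of patterns is an old idea in circuit complexity, associated with Lupanov and Nechiporuk; for networks see \cite{Maass,Yar,DDFHP}. Appendix \ref{app:depth} uses the usual sawtooth, digit extraction and table lookup devices \cite{Tel,BHLM,LSYZ}.

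\section{Preliminaries}\label{sec:prelim}

\subsection{Free manifolds in $\R^m$}
The \emph{$p$-jet} of a function at a point is the list of its derivatives of order at most $p$ at that point. The following notion is classical \cite{Fel,Gro}.

\begin{definition}
Let $p\ge1$, and let $\gamma$ be a local parametrization of $\Gamma$. Then $\Gamma$ is \textbf{$p$-free at} $\gamma(y)$ if the vectors $\partial^\alpha\gamma(y)\in\R^m$, $1\le|\alpha|\le p$, are linearly independent. It is \textbf{$p$-free} if this holds at all of its points.
\end{definition}

Equivalently, every $p$-jet at $y$ is the jet of $\ell\circ\gamma$ for some affine function $\ell$ on $\R^m$. In this form the condition is seen to be independent of $\gamma$. For example, the image of any compact submanifold of $\R^{m_0}$ under the map listing all monomials of degrees $1,\dots,p$ is $p$-free. The closed curve $(\cos jy,\sin jy)_{j=1}^k$ in $\R^{2k}$ is $2k$-free.

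\begin{theorem}\label{thm:generic} (See \cite{Fel,Gro})
Let $X$ be a compact $d$-dimensional manifold and let $m\ge\binom{d+p}{d}+d-1$. The embeddings with $p$-free image form an open dense subset of the space of $C^\infty$ embeddings $X\to\R^m$.
\end{theorem}

This is an instance of Thom's jet transversality theorem. With $D=\binom{d+p}{d}-1$, the $m\times D$ matrices of rank less than $D$ form a closed union of submanifolds of codimension at least $m-D+1>d$, so the jets of a generic map avoid them.

\subsection{Entropy and VC dimension}

\begin{theorem}\label{thm:entropy} (Kolmogorov and Tikhomirov \cite{KT})
For every integer $q\ge2$, the unit ball of $C^s([-1,1]^d)$ contains $q$ functions such that each of its elements is within uniform distance $c(\log q)^{-s/d}$ of one of them.
\end{theorem}

\begin{theorem}\label{thm:VC} (Bartlett et al.\ \cite{BHLM})
If a ReLU architecture with $L$ hidden layers and $W$ parameters realizes every sign pattern on some set of $n$ points, then $n=O(LW\log W)$.
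\end{theorem}

\section{Approximating functions on curved manifolds using two hidden layers}\label{sec:construction}
The construction proceeds in the following order:
\begin{enumerate}
\item We obtain from rectifiers an exact substitute for multiplication by a partition of unity (Section \ref{sec:gates}).
\item We pass to a single chart (Section \ref{sec:atlas}) and approximate the target on small boxes by ambient affine functions (Section \ref{sec:local}).
\item We divide the boxes into groups, so that one common first layer can reproduce arbitrary affine functions on the boxes of any one group (Section \ref{sec:storing}).
\item We combine the groups in the second layer (Section \ref{sec:assembling}).
\item We correct the remaining error with a table of patterns, at no cost in the order of the width (Section \ref{sec:log}).
\end{enumerate}

\subsection{Constructing gates from rectifier units}\label{sec:gates}
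For real numbers $w,v$ we have
\begin{equation}\label{eq:gate}
\rect(w+v)-\rect(w)=\theta v\quad\text{with }0\le\theta\le1,
\end{equation}
where one can take $\theta=1$ if $w\ge|v|$ and $\theta=0$ if $w\le-|v|$. To switch in several directions at once we use the hat function
\begin{equation}
\Phi(u)=\rect(u)-2\rect(u-1)+\rect(u-2).
\end{equation}
It is $1$-Lipschitz, equals $u$ on $[0,1]$ and vanishes outside $(0,2)$.

\begin{lemma}\label{lemma:glue}
For $i=1,\dots,d$, let $\chi_{i,0},\dots,\chi_{i,R_i}$ be nonnegative numbers with sum $1$, and let $S_{i,g}=\sum_{g'<g}\chi_{i,g'}$. For $G=(g_1,\dots,g_d)$ with $0\le g_i\le R_i$ define
\begin{equation}\label{eq:Theta}
\Theta_G(u)=\sum_{\sigma\in\{0,1\}^d}(-1)^{|\sigma|}\,\Phi\Big(u-\sum_{i=1}^dS_{i,g_i+\sigma_i}\Big).
\end{equation}
Call $G$ \textbf{active} if $\chi_{i,g_i}>0$ for all $i$. Then:
\begin{enumerate}[(i)]
\item $\Theta_G$ vanishes identically unless $G$ is active;
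\item $\Theta_G$ is $2^d$-Lipschitz and vanishes outside $(0,d+2)$;
\item $\sum_G\Theta_G(u)=u$ for $0\le u\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\chi_{i,g_i}=0$, the terms with $\sigma_i=0$ cancel those with $\sigma_i=1$. This is (i). Part (ii) follows from $0\le S_{i,g}\le1$. For (iii), the sum telescopes in each $g_i$. Since $S_{i,0}=0$ and $S_{i,R_i+1}=1$, it equals $\sum_\sigma(-1)^{|\sigma|}\Phi(u-|\sigma|)$. For $u\le 1$ only the term $\sigma=0$ survives.
\end{proof}

Part (i) holds however large $u$ is. Hence the input of $\Theta_G$ has to be controlled only where $G$ is active.

\subsection{Creating an atlas}\label{sec:atlas}
Let $I=[-2,2]^d$.

\begin{lemma}\label{lemma:chart}
Let $\Gamma$ be $p$-free and $x^*\in\Gamma$. There are a compact neighborhood $U$ of $x^*$ in $\Gamma$ and an affine map $\phi:\R^m\to\R^d$ with $\phi(x^*)=(\frac12,\dots,\frac12)$, such that:
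\begin{enumerate}[(i)]
\item $\phi$ maps $U$ bijectively onto $I$, with a smooth inverse $\gamma$;
\item some sum $\kappa$ of $2(m-d)$ rectifier units vanishes on $U$ and is at least $1$ on $(\Gamma\setminus U)\cap\phi^{-1}(I)$;
\item there is a space $\cE$ of affine functions on $\R^m$, of dimension $\binom{d+p}{d}$ and containing the constants, such that for each $y\in I$ every $p$-jet at $y$ is the jet of $\ell\circ\gamma$ for exactly one $\ell\in\cE$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use coordinates $(x',x'')$ centered at $x^*$, along the tangent and normal spaces. For small $\delta$, the part of $\Gamma$ with $\|(x',x'')\|_\infty<2\delta$ is the graph of a smooth function of $x'$, $\|x'\|_\infty<2\delta$, which vanishes at $0$. Put $\phi(x)=x'/\rho+(\frac12,\dots,\frac12)$, and let $U$ be the part of the graph on which $\phi\in I$. For small $\rho$, part (i) holds and $\|x''\|_\infty\le\delta$ on $U$. The other points of $\Gamma\cap\phi^{-1}(I)$ have $\|x''\|_\infty\ge2\delta$. So (ii) holds with
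\[
\kappa(x)=\sum_{i=1}^{m-d}\big(\rect(x''_i/\delta-1)+\rect(-x''_i/\delta-1)\big).
\]
The jet map at $x^*$ is onto. Let $\cE$ be a complement of its kernel that contains the constants. By continuity the jet map is invertible on $\cE$ at nearby points too, which gives (iii) after decreasing $\rho$.
\end{proof}

Choose $C_\Gamma$ such charts whose sets $\gamma((\frac14,\frac34)^d)$ cover $\Gamma$, and a smooth partition of unity $\{\eta_i\}$ subordinate to these sets. If $\|f\|_{C^s(\Gamma)}\le1$, then
\begin{equation}\label{eq:split}
f=-1+2\sum_{i=1}^{C_\Gamma}f_i,\qquad f_i=\eta_i\,\frac{f+1}{2}.
\end{equation}
Networks for the $f_i$ can be placed side by side. It therefore suffices to fix one chart and to approximate, \emph{on the whole of $\Gamma$}, a function $f$ that is \emph{localized} in the following sense: $0\le f\le1$, $f$ vanishes outside $\gamma([\frac14,\frac34]^d)$, and $F=f\circ\gamma$ satisfies $\|F\|_{C^s(I)}\le C$.

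\subsection{Approximating a function locally by affine functions}\label{sec:local}
For the rest of Section \ref{sec:construction}, $f$ is localized and $s\le p+1$. A $p$-free manifold is free of every lower order, so we may assume that the atlas was chosen with $p=\max\{1,s_0\}$. Then $\dim\cE\le c$.

For $y\in[0,1]^d$, let $\ell_y\in\cE$ be the element for which $\ell_y\circ\gamma$ has the same derivatives at $y$ as $F$ up to order $s_0$, and has zero derivatives of any remaining order up to $p$.

\begin{lemma}\label{lemma:local}
We have $|\ell_y|\le C$ on $\Gamma$. For $0<r\le1$, the function
\begin{equation}
R_{y,r}(w)=r^{-s}\,(F-\ell_y\circ\gamma)(y+rw)
\end{equation}
satisfies $\|R_{y,r}\|_{C^s([-1,1]^d)}\le C$.
\end{lemma}
\begin{proof}
The inverse of the jet map depends smoothly on $y\in I$, so the coefficients of $\ell_y$ are bounded. Hence $\|F-\ell_y\circ\gamma\|_{C^s(I)}\le C$. The rescaling preserves the H\"older constants of the derivatives of order $s_0$. All derivatives of $R_{y,r}$ up to that order vanish at $0$, so these constants control the whole norm.
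\end{proof}

For an integer $n\ge1$ and $a\in[n]^d$, define the box
\begin{equation}
B^n_a=\{x\in U:\ \|n\phi(x)-a\|_\infty\le1\}.
\end{equation}
Neighboring boxes overlap. By Lemma \ref{lemma:local},
\begin{equation}\label{eq:local}
|f-\ell_{a/n}|\le Cn^{-s}\quad\text{on }B^n_a.
\end{equation}

\subsection{Storing affine functions in the first layer}\label{sec:storing}
Given partitions $\mathcal P_1,\dots,\mathcal P_d$ of $[n]$, a \emph{group} is a set $A_1\times\dots\times A_d$ with $A_i\in\mathcal P_i$.

\begin{lemma}\label{lemma:store}
Let $d\ge2$, and let $n,M$ be positive integers with $M^2\le n$. There are partitions of $[n]$ with at most $c(n/M)^{d-1}$ groups, and a layer of at most $cnM^{d-1}$ rectifier units, with the following property. For every group $A$ and every family $(\ell^a)_{a\in A}$ in $\cE$, some function in the span of the layer equals $\ell^a$ on $B_a^n$ for all $a\in A$.
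\end{lemma}
\begin{proof}
\emph{The groups.} Let $\mathcal P_1$ consist of the residue classes modulo $5d$. For $i\ge2$, cut each residue class modulo $5dM$ into runs of $M$ consecutive members, the last run possibly shorter, and let $\mathcal P_i$ consist of these runs. Then
\[
|\mathcal P_i|\le5dM\Big\lceil\frac{n}{5dM^2}\Big\rceil\le\frac nM+5dM\le c\,\frac nM .
\]
The members of a group $A$ can be written as
\begin{equation}\label{eq:members}
a=a^0+(5d\,j,\ 5dM\,j'),\qquad j\in\Z,\quad j'\in[M]^{d-1},
\end{equation}
where $a^0$ depends only on $A$.

\emph{The units.} For $k=(k_2,\dots,k_d)\in[M]^{d-1}$ define the linear form
\[
\lambda_k(u)=\frac1{5d}\Big(u_1+\frac1M\sum_{i=2}^dk_iu_i\Big).
\]
Fix a basis of $\cE$, and let $\Lambda$ be $20$ times the largest absolute value of a basis element on $\Gamma$. The layer consists of the units
\[
\rect\big(\Lambda(\lambda_k(n\phi(x))-b)+e(x)\big),
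\]
where $k\in[M]^{d-1}$, $b\in\frac12\Z\cap[-1,n]$, and $e$ is a basis element or $0$. There are at most $cnM^{d-1}$ of them.

Fix $A$ and $k$. For $a$ as in \eqref{eq:members}, we have $\lambda_k(a)=\lambda_k(a^0)+j+k\cdot j'\in[0,n/5]$. On $B_a^n$, the number $\lambda_k(n\phi(x))$ differs from $\lambda_k(a)$ by at most $\frac15$. Let $h$ be a value taken by $j+k\cdot j'$ on $A$, and choose $b\in\frac12\Z$ within $\frac14$ of $\lambda_k(a^0)+h-\frac12$. Then $b\in[-1,n]$. On $B^n_a$, the difference $\lambda_k(n\phi(x))-b$ is at least $\frac1{20}$ if $j+k\cdot j'\ge h$, and at most $-\frac1{20}$ otherwise.

By \eqref{eq:gate} and linearity, for each $\ell\in\cE$ the span therefore contains a function that equals $\ell$ on the boxes of $A$ with $j+k\cdot j'\ge h$ and vanishes on its other boxes. Now add such functions over $h$ and $k$. We find that for any sequences $H_k:\Z\to\cE$, the span contains a function that equals
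\begin{equation}\label{eq:ridges}
\sum_{k\in[M]^{d-1}}H_k(j+k\cdot j')
\end{equation}
on $B^n_a$, for all $a\in A$.

\emph{Solving for the sequences.} Put $Y_{j'}(j)=\ell^a$ when \eqref{eq:members} is a member of $A$, and $Y_{j'}(j)=0$ otherwise. Let $\tau$ be the shift $(\tau H)(j)=H(j+1)$. It suffices to solve
\[
V(\tau)H=Y,\qquad V(z)=\big(z^{k\cdot j'}\big)_{j',k\in[M]^{d-1}}.
\]
The matrix $V(z)$ is a tensor power of the Vandermonde matrix with nodes $1,z,\dots,z^{M-1}$. Thus $\Delta=\det V$ is a nonzero polynomial. The operator $\Delta(\tau)$ maps the space of all sequences $\Z\to\cE$ onto itself, since a nontrivial linear recurrence with constant coefficients can be solved both forwards and backwards. Choose $Y'$ with $\Delta(\tau)Y'=Y$ componentwise. Then $H=(\operatorname{adj}V)(\tau)Y'$ is a solution.
\end{proof}

\subsection{Assembling the groups in the second layer}\label{sec:assembling}
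The functions of Lemma \ref{lemma:store} may be very large between the boxes of their group. By Lemma \ref{lemma:glue} this does no harm. We allow several functions per group, for use in Section \ref{sec:log}.

\begin{lemma}\label{lemma:assemble}
Let $K\ge4$, and consider $d$ partitions of $[K]$ with $R$ groups in all. For each group $G$, let $v_{G,1},\dots,v_{G,T}$ lie in the span of a given first layer. Suppose that for every $j\in G$ there is an index $\nu$ such that, on $B_j^K$,
\begin{equation}\label{eq:select}
|v_{G,\nu}-f|\le\epsilon\qquad\text{and}\qquad|v_{G,\nu'}|\ge d+2\ \text{ for all }\nu'\ne\nu.
\end{equation}
Then, after adding $d(K+2)+2(m-d)$ units to the first layer, a second layer of $3\cdot2^dRT$ units yields an output $g$ with $|f-g|\le4^d\epsilon$ on $\Gamma$.
\end{lemma}
\begin{proof}
Put $t=K\phi(x)$. Add the units of $\kappa$ and the units $\rect(t_i-j)$, for $1\le i\le d$ and $-1\le j\le K$. Number the classes of the $i$th partition from $1$ to $R_i$, and put
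\[
\chi_{i,g}(x)=\sum_{j\text{ in class }g}\Phi(t_i-j+1),\qquad\chi_{i,0}=1-\sum_{g=1}^{R_i}\chi_{i,g}.
\]
These functions lie in the span of the first layer and satisfy the hypothesis of Lemma \ref{lemma:glue} at every $x$. The groups are the indices $G$ with no zero entry. At most $2^d$ groups are active at $x$. If a group $G$ is active, then $\|t-j\|_\infty<1$ for some $j\in G$, and in particular $\phi(x)\in I$. Let $\Lambda$ bound all $|v_{G,\nu}|$ on $\Gamma$, and set
\begin{equation}
g=\sum_{\text{groups }G}\ \sum_{\nu=1}^T\Theta_G(v_{G,\nu}-\Lambda\kappa).
\end{equation}
By \eqref{eq:Theta}, this uses the stated number of units in the second layer.

Let $x\in\Gamma\setminus U$. If some group is active, then $\kappa(x)\ge1$ and all arguments are nonpositive. Whether or not this happens, $g(x)=0=f(x)$.

Let $x\in U$, so that $\kappa(x)=0$. If an index with a zero entry is active, then some $t_i$ lies outside $[0,K-1]$, and so $f(x)=0$. Such indices therefore contribute nothing to Lemma \ref{lemma:glue}(iii) with $u=f(x)$, and
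\[
f(x)=\sum_{\text{active groups }G}\Theta_G(f(x)).
\]
For an active group, $x\in B_j^K$ for some $j\in G$. By \eqref{eq:select} and Lemma \ref{lemma:glue}(ii), the sum $\sum_\nu\Theta_G(v_{G,\nu}(x))$ is then within $2^d\epsilon$ of $\Theta_G(f(x))$. Summing over the active groups completes the proof.
\end{proof}

\begin{lemma}\label{lemma:square}
For $d\ge1$ and $N\ge2$, a network with two hidden layers, of at most $cN+2(m-d)$ and $cN$ units, approximates $f$ on $\Gamma$ with error at most $CN^{-2s/d}$.
\end{lemma}
\begin{proof}
Let $d\ge2$. Take $n=\lceil4N^{2/d}\rceil$ and $M=\lfloor n^{(d-2)/(2d-2)}\rfloor$. Then $1\le M^2\le n$, and both $nM^{d-1}$ and $(n/M)^{d-1}$ are at most $cn^{d/2}\le cN$. Apply Lemma \ref{lemma:store} with $\ell^a=\ell_{a/n}$. By \eqref{eq:local}, Lemma \ref{lemma:assemble} applies with $K=n$, $T=1$ and $\epsilon=Cn^{-s}$.

For $d=1$ the grid is too fine to fit into the first layer. This case is proved in Appendix \ref{app:curves}.
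\end{proof}

\subsection{Gaining a logarithmic factor}\label{sec:log}
By Theorem \ref{thm:entropy}, each remainder $R_{y,r}$ is close to one of a few patterns. We attach a fixed periodic arrangement of patterns to each function $v_{G,\nu}$. Inside each large box, we then let this function serve one small box for which its pattern is the right one. The next lemma shows that the small boxes can be served without conflicts.

\begin{lemma}\label{lemma:match}
Let $q$ be a prime, $Z$ a finite set, and $\mu:Z\to\F_q$ a map taking each value at most $q/2$ times. For every $\beta:Z\to\F_q$ there is an injection $\iota=(\iota_1,\iota_2):Z\to\F_q^2$ with
\[
\iota_1(z)+\mu(z)\,\iota_2(z)=\beta(z)\qquad\text{for all }z\in Z.
\]
\end{lemma}
\begin{proof}
The admissible values of $\iota(z)$ form a line with $q$ points. Lines with different values of $\mu$ share one point. If $\mu$ takes $k$ values on $Z'\subseteq Z$, then $k\le q$, and the lines of $Z'$ cover at least $kq-\binom k2\ge kq/2\ge|Z'|$ points. Hall's marriage theorem gives $\iota$.
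\end{proof}

Periodic arrangements are inexpensive for the first layer.

\begin{lemma}\label{lemma:periodic}
Let $s_1=\min\{s,1\}$. There is $b=b(d,s)\ge1$ such that for all integers $n\ge1$ and $P\ge2$, some layer of at most $cnP^b$ rectifier units on $\R^d$ has the following property. Every $D\in C^{s_1}(\R^d)$ with period $P$ in each variable is within $c\|D\|_{C^{s_1}}/P$ of a function in the span of the layer, uniformly on $[-nP,nP]^d$.
\end{lemma}
See Appendix \ref{app:periodic} for the proof.

\begin{lemma}\label{lemma:log}
If $d\ge3$, the error in Lemma \ref{lemma:square} can be reduced to $C(N^2\log N)^{-s/d}$.
\end{lemma}
\begin{proof}
\emph{Parameters.} With $b$ from Lemma \ref{lemma:periodic}, put $\zeta=\min\{\frac1{3b},\frac1{d(d+1)}\}$ and
\[
P=3\lceil N^\zeta\rceil,\qquad n=\lceil N^{2/d-\zeta}\rceil,\qquad M=\lfloor(N/n)^{1/(d-1)}\rfloor,\qquad K=nP.
\]
We have $n\le N$ and $n^{d+1}\ge N^2$, whence $1\le M^2\le n$. Also $K\ge4$ and, since $d\ge3$,
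\begin{equation}\label{eq:params}
N^{2/d}\le K\le cN^{2/d},\quad nP^b\le cN,\quad nM^{d-1}\le N,\quad (n/M)^{d-1}\le cn^d/N.
\end{equation}
Choose a prime $q$ between $2P^{d/2}$ and $8P^{d/2}$. Since $q\lfloor q/2\rfloor\ge P^d$, the set $Z=[P]^d$ admits a map $\mu$ as in Lemma \ref{lemma:match}.

Each $j\in[K]^d$ is uniquely $j=Pa+z$ with $a\in[n]^d$ and $z\in Z$, and then $B^K_j\subseteq B^n_a$. For a group $A$ of Lemma \ref{lemma:store} and $\omega\in[3]^d$, let
\[
G(A,\omega)=\{Pa+z:\ a\in A,\ z\in Z,\ z\equiv\omega\ (\mathrm{mod}\ 3)\}.
\]
These sets are the groups of $d$ partitions of $[K]$, and there are $R\le cn^d/N$ of them.

\emph{Patterns.} By Lemma \ref{lemma:local} and Theorem \ref{thm:entropy}, there are functions $\pi_i$, $i\in\F_q$, with $\|\pi_i\|_{C^s([-1,1]^d)}\le C$, and maps $\beta_a:Z\to\F_q$, such that
\begin{equation}\label{eq:pattern}
\|R_{(Pa+z)/K,\,1/K}-\pi_{\beta_a(z)}\|_\infty\le C(\log N)^{-s/d}.
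\end{equation}
Let $\iota^a$ be the injection that Lemma \ref{lemma:match} provides for $\beta_a$.

Extend each $\pi_i$ to $\R^d$ by composing it with the nearest point map onto $[-1,1]^d$ and multiplying by a Lipschitz cutoff, equal to $1$ on that cube and supported in $[-\frac32,\frac32]^d$. For $\nu=(\nu_1,\nu_2)\in\F_q^2$ put
\[
D_{\omega,\nu}(t)=\sum_{j\in\omega+3\Z^d}\pi_{\nu_1+\mu(j\bmod P)\nu_2}(t-j).
\]
This function has period $P$, because $3$ divides $P$, and its $C^{s_1}$ norm is at most $C$. Let $\widetilde D_{\omega,\nu}$ be its approximation from Lemma \ref{lemma:periodic}.

Let $\ind(z)=\sum_iP^{i-1}z_i$, which is injective on $Z$. The intervals $[j_i-1,j_i+1]$ with $j_i\equiv\omega_i\pmod3$ are disjoint. Hence there is a sum $J_\omega(t)$ of $d$ univariate continuous piecewise linear functions, using at most $cK$ units, that equals $\ind(j\bmod P)$ on $j+[-1,1]^d$ for all $j\in[K]^d$ with $j\equiv\omega\pmod 3$.

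\emph{The network.} The first layer contains the units of Lemma \ref{lemma:store}. It also contains the units of Lemma \ref{lemma:periodic} and of the functions $J_\omega$, evaluated at $t=K\phi(x)$. By \eqref{eq:params}, this is at most $cN$ units. For a large constant $\Lambda$, define elements of $\cE$ by
\[
\ell^{a,\nu}=\begin{cases}\ell_{(Pa+z')/K}-\Lambda\ind(z')&\text{if }\nu=\iota^a(z')\text{ for some }z'\in Z,\\ \Lambda&\text{otherwise.}\end{cases}
\]
Lemma \ref{lemma:store} gives a function $w_{A,\nu}$ equal to $\ell^{a,\nu}$ on $B^n_a$ for all $a\in A$. For $G=G(A,\omega)$ set
\begin{equation}
v_{G,\nu}(x)=w_{A,\nu}(x)+\Lambda J_\omega(t)+K^{-s}\widetilde D_{\omega,\nu}(t).
\end{equation}

We check \eqref{eq:select}. Let $j=Pa+z\in G$ and $x\in B^K_j$, so that $J_\omega(t)=\ind(z)$. If $\nu=\iota^a(z)$, the multiples of $\Lambda$ cancel, and $D_{\omega,\nu}(t)=\pi_{\beta_a(z)}(t-j)$. Since $f(x)=\ell_{j/K}(x)+K^{-s}R_{j/K,1/K}(t-j)$, the bound \eqref{eq:pattern} gives
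\[
|v_{G,\nu}(x)-f(x)|\le CK^{-s}\big((\log N)^{-s/d}+P^{-1}\big)\le C(N^2\log N)^{-s/d}.
\]
For every other $\nu$, the coefficient of $\Lambda$ is a nonzero integer and the remaining terms are bounded by $C$. So $|v_{G,\nu}(x)|\ge d+2$ once $\Lambda$ is large enough.

Lemma \ref{lemma:assemble} now applies with $T=q^2$. The second layer has at most $c(n^d/N)P^d=cK^d/N\le cN$ units.
\end{proof}

\section{Specifying the required size and depth of the network}\label{sec:counting}
Collecting the charts, we arrive at the main result.

\begin{theorem}\label{thm:main}
Let $\Gamma\subset\R^m$ be a compact $p$-free manifold of dimension $d$, let $0<s\le p+1$, and let $C_\Gamma$ be the number of charts chosen in Section \ref{sec:construction}. For every $N\ge2$ and every $f$ with $\|f\|_{C^s(\Gamma)}\le1$, there is a network with at most $C_\Gamma(cN+2(m-d))$ rectifier units in the first hidden layer, at most $cC_\Gamma N$ rectifier units in the second hidden layer, and an affine output $f_N$, such that
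\begin{equation}\label{eq:main}
\max_{\Gamma}|f-f_N|\le\begin{cases}C\,(N^2\log N)^{-s/d},&d\ge3,\\ C\,N^{-2s/d},&d=1,2.\end{cases}
\end{equation}
Here $c$ depends only on $d$ and $s$, and $C$ is independent of $f$ and $N$. In particular, $E_2(N,s)$ satisfies the same bounds.
\end{theorem}
\begin{proof}
Approximate each $f_i$ in \eqref{eq:split} by Lemma \ref{lemma:log} if $d\ge3$, and by Lemma \ref{lemma:square} otherwise. Each approximation is valid on all of $\Gamma$. Placing the networks side by side adds their widths and their errors. The last statement follows by replacing $N$ with a small fixed multiple of $N$; bounded values of $N$ are absorbed in $C$.
\end{proof}

\begin{remark}
The network of \cite{SCC} also has two hidden rectifier layers, since its linear first layer can be merged into the next one. That network is sparse, whereas ours is dense between the hidden layers and has $W=O(N^2)$ weights. In terms of $W$, the error is $O((W\log W)^{-s/d})$ for $d\ge3$ and $O(W^{-s/d})$ for $d\le2$. Thus, for $s=2$, the saving in units costs nothing in the order of the number of weights.
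\end{remark}

The next theorem shows that the rate cannot be improved, and that some condition of freeness is needed.

\begin{theorem}\label{thm:lower}
Let $\Gamma$ be any smooth compact manifold, and fix $s>0$ and $L\ge1$.
\begin{enumerate}[(i)]
\item $E_L(N,s)\ge C^{-1}(N^2\log N)^{-s/d}$ and $E_1(N,s)\ge C^{-1}(N\log N)^{-s/d}$.
\item If $\Gamma$ fails to be $(p+1)$-free at every point of a nonempty open subset, then there is $f\in C^\infty(\Gamma)$ such that
\[
\max_\Gamma|f-g|\ge C^{-1}N^{-L(p+1)}\qquad\text{for all }N\ge2\text{ and }g\in\mathcal N_L(N).
\]
\item If $d=1$, then $E_2(N,s)\ge C^{-1}N^{-2s}$.
\end{enumerate}
\end{theorem}

When $s$ exceeds $p+1$, curvature still reduces the depth.

\begin{theorem}\label{thm:depth}
Let $\Gamma$ be $p$-free, let $s>0$, and let $k\ge\max\{5,\frac{2s}{d(p+1)}\}$ be an integer. Then $E_{k+2}(N,s)\le CN^{-2s/d}$.
\end{theorem}

These two theorems are proved in Appendices \ref{app:lower} and \ref{app:depth}. We turn to their consequences.

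\begin{corollary}\label{cor:exact}
Let $\Gamma$ be $p$-free, $d\ge3$ and $s\le p+1$. For every fixed $L\ge2$,
\[
E_L(N,s)\asymp(N^2\log N)^{-s/d}.
\]
In particular, $E_2(N,2)\asymp(N^2\log N)^{-2/d}$ on every smooth compact manifold of dimension $d\ge3$.
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:main} and \ref{thm:lower}(i). An additional layer can pass a value on unchanged, since $u=\rect(u)-\rect(-u)$.
\end{proof}

\begin{corollary}\label{cor:generic}
If $m\ge\binom{d+\lceil s\rceil-1}{d}+d-1$, then \eqref{eq:main} holds for an open dense set of embeddings into $\R^m$ of any compact $d$-dimensional manifold. Conversely, if $E_2(N,s)=O(N^{-2s/d})$ for even one $\Gamma\subset\R^m$, then $m\ge\binom{d+\lceil s/d\rceil-1}{d}-1$.
\end{corollary}
\begin{proof}
The first statement follows from Theorems \ref{thm:generic} and \ref{thm:main}. For the second, Theorem \ref{thm:lower}(ii) forces $\Gamma$ to be $k$-free at some point for each positive integer $k<s/d$. This requires $m\ge\binom{d+k}{d}-1$.
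\end{proof}

\begin{corollary}
If $\Gamma\subset\R^m$ is an $m$-free closed curve, then $E_2(N,s)\asymp N^{-2\min\{s,\,m+1\}}$ for all $s>0$.
\end{corollary}
\begin{proof}
Use Theorem \ref{thm:main} with smoothness $\min\{s,m+1\}$, and Theorem \ref{thm:lower}(ii),(iii). No curve in $\R^m$ is $(m+1)$-free at any point.
\end{proof}

\begin{corollary}
Let $\Gamma$ be $p$-free, and suppose that it fails to be $(p+1)$-free on a nonempty open set. Put $k=\lceil\frac{2s}{d(p+1)}\rceil$. The least $L$ for which $E_L(N,s)=O(N^{-2s/d})$ satisfies
\[
\max\{k,2\}\le L\le\max\{k,5\}+2,
\]
and it equals $2$ if $s\le p+1$.
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}(i),(ii). The upper bounds are Theorems \ref{thm:depth} and \ref{thm:main}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
Our argument has a geometric half and a combinatorial half. The geometric half observes that a curved embedding supplies, through its coordinates, the local polynomials that a network on a flat domain has to compute with additional layers. The combinatorial half shows that two layers of $N$ units can store and join $N^2$ affine pieces. Together they give the best order available at any fixed depth when $d\ge3$, with the smallest possible number of layers.

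Some questions are not settled here. For $d=2$, a factor $(\log N)^{s/2}$ separates our upper and lower bounds. For $d\ge2$, our results do not decide whether two hidden layers attain the optimal exponent when $p+1<s\le d(p+1)$.

The results also concern representation only. The constant $C$ grows as the derivatives of the embedding come close to being dependent. The weights obtained from Lemma \ref{lemma:store} may be very large, and we make no claim about training. Finally, the gain from curvature requires inputs that lie on $\Gamma$, since on any fixed neighborhood of $\Gamma$ the flat barrier applies again. It would be useful to know how much of the gain survives with bounded weights and small input noise.

\appendix

\section{Proof of Lemma \ref{lemma:square} for $d=1$}\label{app:curves}
We may assume $N\ge5$. Put $t=N^2\phi(x)$, and write $\ell^j=\ell_{j/N^2}$ for $j=0,\dots,N^2$. By Lemma \ref{lemma:local}, $|f-\ell^j|\le CN^{-2s}$ at the points of $U$ with $|t-j|\le1$. Since $f$ is localized, $\ell^j=0$ for $j\le N$ and for $j\ge N^2-N$.

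Let $\xi(t)$ be a combination of $N$ rectifiers that equals $\dist(t,2N\Z)$ on $[0,N^2]$. For $a\in[N]$ and $z\in\{0,\dots,N\}$, let $j(a,z)$ be the unique integer in $[aN,(a+1)N]$ at which $\xi=z$.

Apply \eqref{eq:gate} to a basis of $\cE$. With $cN$ more units in the first layer, we obtain linear maps $S_1,\dots,S_{N-1}$ from $\cE$ into its span such that, on $\Gamma$,
\[
S_a\ell=\ell\ \text{ if }t\ge aN+\tfrac14,\qquad S_a\ell=0\ \text{ if }t\le aN-\tfrac14 .
\]
Put $v_{-1}=0$ and
\[
v_z=\sum_{a=1}^{N-1}S_a\big(\ell^{j(a,z)}-\ell^{j(a-1,z)}\big),\qquad z=0,\dots,N.
\]
All $v_z$ vanish at the points of $\Gamma$ with $t\notin[0,N^2]$. Moreover,
\begin{equation}\label{eq:curve}
v_z=\ell^{j(a,z)}\qquad\text{if }t\in[aN,(a+1)N]\text{ and }|\xi(t)-z|\le\tfrac34 .
\end{equation}
Indeed, the sum telescopes if $t$ is at distance at least $\frac14$ from $N,2N,\dots,(N-1)N$. If instead $|t-a'N|<\frac14$ for one of these points, then $z=\xi(a'N)$ and $j(a',z)=j(a'-1,z)=a'N$. The summand with index $a'$ is then identically zero, and the sum telescopes again.

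Add the units of $\kappa$ to the first layer, and define
\[
g=\sum_{z=0}^N\big(\rect(w_z+v_z-v_{z-1})-\rect(w_z)\big),\qquad w_z=\Lambda\big(\xi(t)-z+\tfrac12\big)-\Lambda'\kappa,
\]
where $\Lambda\ge8\max_z\max_\Gamma|v_z|$. The second layer has $2(N+1)$ units.

If $t\notin[0,N^2]$, then $g=0=f$. The same holds when $t\in[0,N^2]$ and $x\notin U$, provided that $\Lambda'$ is large. In the remaining case $\kappa=0$. By \eqref{eq:gate}, the $z$th summand is $\theta_z(v_z-v_{z-1})$ with $\theta_z\in[0,1]$, where $\theta_z=1$ if $\xi\ge z-\frac14$ and $\theta_z=0$ if $\xi\le z-\frac34$. Hence $g$ is a convex combination of those $v_z$ for which $|\xi(t)-z|\le\frac34$. By \eqref{eq:curve}, each of them equals some $\ell^j$ with $|t-j|\le\frac34$. So $|f-g|\le CN^{-2s}$. \qed

\section{Proof of Lemma \ref{lemma:periodic}}\label{app:periodic}
Assume $\|D\|_{C^{s_1}}\le1$, and let $H=\lceil P^{2/s_1}\rceil$. The function $u\mapsto D(Pu)$ has period $1$ and $s_1$-H\"older constant at most $P$. Convolution with a product of Jackson kernels approximates it within $cPH^{-s_1}\le c/P$ by a sum of terms
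\[
a_k\cos(2\pi k\cdot u+\theta_k),\qquad k\in\Z^d,\quad\|k\|_\infty\le H,\quad|a_k|\le1 .
\]
For $u\in[-n,n]^d$ we have $|k\cdot u|\le dHn$. Replace each term by its piecewise linear interpolant in the variable $k\cdot u$, with knots at the multiples of $1/(PH^d)$ in this range. Each replacement costs at most $c/(PH^d)$, and there are at most $(3H)^d$ terms. The total error is therefore at most $c/P$.

The directions and the knots do not depend on $D$. The number of units is at most $cnPH^{2d+1}\le cnP^b$, with $b=1+2(2d+1)/s_1$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We first record two facts about smooth parametrizations. Let $\gamma$ parametrize a part of $\Gamma$ over an open set $\Omega\subset\R^d$, and let $F\in C^\infty(\Omega)$. Let $\mathcal W$ be the span of $1$, $F$ and the $m$ coordinates of $\gamma$. Constants in the next two lemmas may depend on these data.

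\begin{lemma}\label{lemma:ode}
There is a closed cube $Q\subset\Omega$ such that the following hold for every $G\in\mathcal W$.
\begin{enumerate}[(i)]
\item On each segment in $Q$ parallel to an axis, $G$ either vanishes identically or has at most $m+1$ zeros.
\item For each fixed $k\ge d(m+1)$ and all $y,y'\in Q$,
\[
\max_{|\alpha|=k+1}|\partial^\alpha G(y')|\le C\max_{|\alpha|\le k}|\partial^\alpha G(y)|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\psi=(1,\gamma,F):\Omega\to\R^{m+2}$. Fix $i$, and let $k_i\le m+2$ be the largest number such that $\psi,\partial_i\psi,\dots,\partial_i^{k_i-1}\psi$ are independent at some point. Near that point they remain independent, and $\partial_i^{k_i}\psi$ is a combination of them with smooth coefficients. Shrinking $\Omega$ in this way for $i=1,\dots,d$ in turn, we find a cube $Q$ on which
\begin{equation}\label{eq:ode}
\partial_i^{k_i}G=\sum_{j<k_i}a_{ij}\,\partial_i^jG\qquad(G\in\mathcal W,\ 1\le i\le d),
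\end{equation}
with smooth coefficients $a_{ij}$ independent of $G$.

Suppose that $G$ has $k_i$ zeros on a segment of length $\delta\le1$ in direction $i$. By Rolle's theorem, each $\partial_i^jG$ with $j<k_i$ has a zero there. Thus $\|\partial_i^jG\|_\infty\le\delta\|\partial_i^{k_i}G\|_\infty$ on the segment, and \eqref{eq:ode} gives $\|\partial_i^{k_i}G\|_\infty\le C\delta\|\partial_i^{k_i}G\|_\infty$. If $Q$ is small enough, $G$ must vanish on the segment. This proves (i).

A multi-index of order $k+1$ has $\alpha_i\ge m+2\ge k_i$ for some $i$. Differentiating \eqref{eq:ode} therefore bounds each derivative of order $k+1$ by the $k$-jet at the same point. By Gr\"onwall's inequality along the segment from $y$ to $y'$, the $k$-jet at $y'$ is at most $C$ times the $k$-jet at $y$ in norm. This proves (ii).
\end{proof}

The \emph{state} of a network at a point is the list of signs, in $\{-,0,+\}$, of the inputs of its hidden units. On all points with a given state, the output is one affine function.

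\begin{lemma}\label{lemma:pieces}
Consider a network with $L$ hidden layers of at most $N$ units. Up to their endpoints, each segment in $Q$ parallel to an axis is a union of at most $((m+1)N+1)^L$ open intervals, on each of which the state at $\gamma(y)$ is constant.
\end{lemma}
\begin{proof}
On an interval where the signs in the preceding layers are constant, the inputs of the next layer are at most $N$ fixed affine functions of $\gamma(y)$. By Lemma \ref{lemma:ode}(i), they cut the interval into at most $(m+1)N+1$ parts of constant sign. Induct on the layers.
\end{proof}

\begin{proof}[Proof of part (i)]
Take a chart whose coordinates range over $I$, and a smooth $\psi$ supported in $(-\frac12,\frac12)^d$ with $\psi(0)=1$. For any signs, the function $C^{-1}n^{-s}\sum_{a\in[n]^d}\pm\psi(ny-a)$, extended by zero, lies in the unit ball of $C^s(\Gamma)$. If $E_L(N,s)<C^{-1}n^{-s}$, then $\mathcal N_L(N)$ realizes all sign patterns on $n^d$ points. Theorem \ref{thm:VC} then gives $n^d\le CW\log W$, where $W\le CN^2$ in general and $W\le CN$ for $L=1$. Choose the least $n$ that violates this inequality.
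\end{proof}

\begin{proof}[Proof of part (ii)]
Parametrize a part of the given open set by $\gamma$. Let $\mathcal J_y$ be the space of $(p+1)$-jets at $y$ of the functions $\ell\circ\gamma$, with $\ell$ affine. It is a proper subspace for every $y$. Near a point where its dimension is largest, it varies continuously. Choose a polynomial $F$ whose jet at that point lies outside it. On a small neighborhood $\Omega$ we then have
\begin{equation}\label{eq:jetgap}
\max_{|\alpha|\le p+1}|\partial^\alpha(F-\ell\circ\gamma)(y)|\ge C^{-1}\qquad\text{for all }y\in\Omega\text{ and all affine }\ell.
\end{equation}
Take $Q$ from Lemma \ref{lemma:ode}, and $f\in C^\infty(\Gamma)$ with $f\circ\gamma=F$ on $Q$. Put $k=\max\{p+1,d(m+1)\}$.

Let $g\in\mathcal N_L(N)$, and let $h=\delta N^{-L}$ for a small constant $\delta$. Choose $y$ uniformly in the concentric cube of half the side of $Q$, and consider the grid $y+h\{0,\dots,k\}^d\subset Q$. By Lemma \ref{lemma:pieces} and Fubini's theorem, two given adjacent grid points have different states with probability at most $ChN^L=C\delta$. The number of adjacent pairs is bounded. So for small $\delta$ there is a $y$ for which all grid points have the same state, and $g$ equals a single affine function $\ell$ at their images.

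Put $G=F-\ell\circ\gamma$ and $J=\max_{|\alpha|\le k}h^{|\alpha|}|\partial^\alpha G(y)|$. A polynomial of degree at most $k$ is determined by its values on $\{0,\dots,k\}^d$. Hence the Taylor polynomial of $G$ at $y$, of degree $k$, has absolute value at least $C^{-1}J$ at some grid point. By Lemma \ref{lemma:ode}(ii), the Taylor remainder there is at most $Ch^{k+1}\cdot h^{-k}J=ChJ$. For small $\delta$, it follows from this and \eqref{eq:jetgap} that
\[
\max_\Gamma|f-g|\ge C^{-1}J\ge C^{-1}h^{p+1}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of part (iii)]
Apply the two lemmas with $F=0$. For $g\in\mathcal N_2(N)$, the function $g\circ\gamma$ changes sign at most $CN^2$ times on the interval $Q$. For $\lambda\ge1$, the unit ball of $C^s(\Gamma)$ contains a function equal to $C^{-1}\lambda^{-s}\sin(\lambda y)$ on $Q$. If $\lambda$ is a large multiple of $N^2$, then $g$ cannot have the sign of this function at all of its extrema. The error is therefore at least $C^{-1}\lambda^{-s}$.
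\end{proof}

\section{Proof of Theorem \ref{thm:depth}}\label{app:depth}
We use the atlas of Section \ref{sec:atlas} for the given $p$. It suffices to approximate a localized $f$ with layers of at most $CN$ units, where $N=2^\beta\ge2$. A quantity is \emph{available after} a layer if it lies in the span of that layer. Two units per layer keep it available later on. We will carry only $O(\log N)$ such quantities, among them the coordinates of $x$.

\emph{Local data.} Divide $[0,1)^d$ into dyadic cubes $Q$ of side $r=2^{-\lfloor2\beta/d\rfloor}$, so that $N^{-2/d}\le r\le2N^{-2/d}$. Let $T_Q$ be the Taylor polynomial of $F$ of degree $s_0$ at a corner of $Q$. For $y'\in I$, write the element of $\cE$ that has the $p$-jet of $T_Q$ at $y'$ as $\sum_ea_{Q,e}(y')\,e$, where $e$ runs over a basis of $\cE$.

The functions $a_{Q,e}$ are smooth, and their derivatives of each order are bounded independently of $Q$ and $f$. Replace each of them by its Taylor polynomial of degree $s_0$ at the same corner. Expand this polynomial in monomials of $y'$, and round its coefficients, which are bounded by $C$, to multiples of $N^{-\lceil2s/d\rceil}$. Call the result $\widetilde a_{Q,e}$. If $y'\in Q$, $x\in U$ and $\|\phi(x)-y'\|_\infty\le N^{-k}$, then
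\begin{equation}\label{eq:deep}
\Big|f(x)-\sum_e\widetilde a_{Q,e}(y')\,e(x)\Big|\le C\big(r^s+N^{-k(p+1)}\big)\le CN^{-2s/d}.
\end{equation}
All rounded coefficients belonging to $Q$ are fixed affine functions of at most $C$ digits in $[N]$. We call these the digits of $Q$.

\emph{A partition of unity.} Put $y=\phi(x)$ and $t=4N^ky$. Until the last step, assume that $x\in U$ and $y\in[\frac18,\frac78]^d$. For $g\in[4]$ let
\[
\chi_{i,g}=\rect\big(1-\dist(t_i-g,4\Z)\big).
\]
These four numbers have sum $1$. The identity $\dist(u,a\Z)=\dist(\dist(u,Na\Z),a\Z)$ shows that the distance is computed, on the relevant range, by $k$ layers of $O(N)$ units. Thus the $\chi_{i,g}$ can be taken to be units of layer $k+1$.

For each $G\in[4]^d$ we now build a subnetwork, and describe its values where $G$ is active. At such points $t=G+4j+w$, with $j\in[N^k]^d$ and $\|w\|_\infty<1$. Put $y'=(G+4j)/(4N^k)$, so that $\|y-y'\|_\infty\le N^{-k}$, and let $Q$ be the dyadic cube containing $y'$.

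\emph{The bits of $j$ (layers $1$ to $k$).} The number $u_i=(t_i-g_i+2)/4$ lies in $j_i+(\frac14,\frac34)$. A layer of $2N$ units computes exactly the indicators of $u_i>lN^{k-1}$ for $l\in[N]$. Every function of the leading base $N$ digit of $j_i$ is then available, in particular each of its bits. Subtract $N^{k-1}$ times this digit from $u_i$ and repeat. After layer $l$, the leading $l\beta$ bits of each $j_i$ are available.

\emph{The bits of the coefficients (layers $3$ to $5$).} The cube $Q$ is determined by the leading $\lfloor2\beta/d\rfloor$ bits of each $j_i$. These are at most $2\beta$ bits in all, and they are available after layer $2$. Combine them into two integers $a,b\in[N]$. Each digit of $Q$ is a function $D(a,b)$ with values in $[N]$. With $O(N)$ units in layer $3$, every function of $a$ alone and every function of $b$ alone is available. Layer $4$ computes
\[
D(a,b)=\sum_{b'\in[N]}\rect\big(D(a,b')-N|b-b'|\big),
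\]
and $O(N)$ units in layer $5$ make the bits of this digit available. Since $k\ge5$, all these bits are available after layer $k$.

\emph{Products (layer $k+1$).} The quantity $v_G=\sum_e\widetilde a_{Q,e}(y')e(x)$ is a fixed polynomial of degree at most $s_0+1$ in the $O(\log N)$ available bits, with coefficients in $\cE$. It has at most $C(\log N)^{s_0+1}\le CN$ terms. By \eqref{eq:gate}, a term $\ell(x)b_1\cdots b_l$ equals $\rect(w+\ell(x))-\rect(w)$ with
\[
w=\Big(1-2\sum_{i=1}^l(1-b_i)\Big)\max_\Gamma|\ell| .
\]
So $v_G$ is available after layer $k+1$. By \eqref{eq:deep}, $|v_G-f|\le CN^{-2s/d}$ where $G$ is active. Elsewhere on $\Gamma$ the subnetwork computes some continuous function, which we also call $v_G$.

\emph{Assembling (layer $k+2$).} The function
\[
\kappa'=\kappa+\sum_{i=1}^d\big(\rect(\tfrac14-y_i)+\rect(y_i-\tfrac34)\big)
\]
is available after layer $1$. Let $\Lambda\ge8\max_G\max_\Gamma|v_G|$, and let the output be
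\[
g=\sum_{G\in[4]^d}\Theta_G(v_G-\Lambda\kappa').
\]
If $x\in U$ and $y\in[\frac18,\frac78]^d$, Lemma \ref{lemma:glue} shows that $g$ is within $CN^{-2s/d}$ of $\sum_G\Theta_G(f-\Lambda\kappa')$. This sum equals $f$ when $\kappa'=0$. When $\kappa'>0$, both the sum and $f$ vanish.

At all other points of $\Gamma$ we have $f=0$ and $\kappa'\ge\frac18$. The $\chi_{i,g}$ are outputs of rectifiers, so they are nonnegative there as well. Every argument of $\Phi$ in \eqref{eq:Theta} is then nonpositive, and $g=0$. \qed

\end{document}
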